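# The Unique Games Approximation Threshold of the Single Allocation Problem in Three-Hub Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sohn and Park proved that the single allocation problem with $p$ fixed hubs is NP-hard for $p\ge3$. We sharpen this to an exact approximation threshold for every three-hub network whose inter-hub costs satisfy the strict triangle inequalities, with arbitrary nonnegative flows and access costs. The threshold is $1/\lambda$, where $\lambda$ is the value of an explicit linear program in three functions of one variable. A deterministic polynomial time algorithm attains this ratio. Any smaller ratio is NP-hard under the Unique Games Conjecture, a proof of which was given in a 2026 preprint. The ratio is strictly better than the previous guarantee unless the three inter-hub costs are equal, and we evaluate it in closed form for costs $1,1,z$ with $1\le z<2$. When no route between two hubs through a nonhub node is cheaper than the direct link, we also determine the integrality gap and improve the approximation ratio from $5/4$ to $10/9$. We claim no matching hardness for this restricted class.

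## 1. INTRODUCTION

In the hub location model of O'Kelly [14], each node sends and receives all of its traffic through one hub. Once the hubs have been placed, the remaining decision is the single allocation problem. We are given the flows between nodes, the unit costs between hubs, and the unit access costs from nonhub nodes to hubs, and we must choose a hub for each nonhub node at minimum total cost. Sohn and Park solved the two-hub problem in polynomial time [16] and proved NP-hardness for every fixed number $p\ge3$ of hubs [17]. Their reduction uses equal inter-hub costs. In this paper we ask how well the problem can be approximated in a given three-hub network.

The problem is essentially the metric labeling problem of Kleinberg and Tardos [9], and the relaxation (LPR) of [17] is the three-label case of the earthmover relaxation of Chekuri et al. [3]. Equal inter-hub costs and zero access costs give the 3-terminal cut problem, which is APX-hard (Dahlhaus et al. [5]) and has integrality gap $12/11$ (Cheung et al. [4], Karger et al. [7]). For general access costs, Iwasa et al. [6] gave a $4/3$-approximation algorithm. For a given hub triangle the analysis of their rounding yields $1/(1-\kappa)$, with $\kappa\le1/4$ as defined in Section 2; see also Kuroki and Matsui [10]. They obtained $5/4$ under a triangle inequality on the access costs.

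Manokaran et al. [11] showed that gaps of the earthmover relaxation imply hardness under the Unique Games Conjecture of Khot [8]. With the gap example in [9], this settles the threshold $4/3$ for equal inter-hub costs. To our knowledge, the gap has not been determined for any other nondegenerate triangle.

We determine it for all of them. A polynomial-size family of threshold roundings turns out to be optimal, and its ratio is given by a one-dimensional linear program. The main step converts every feasible solution of that program into a hard instance. It follows that the ratio $1/(1-\kappa)$ can be improved whenever the inter-hub costs are not all equal. For costs $7,7,10$, for example, the previous guarantee is $49/39$ and the threshold is $21/17$.

Section 2 formulates the problem and states the main theorem. Section 3 gives the algorithm and the matching instances. Section 4 evaluates the threshold and treats restricted access costs, and Section 5 concludes. The reduction from Unique Games is in the Appendix.

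## 2. FORMULATION AND THE COMPLEXITY OF APPROXIMATION

All input data are nonnegative rationals. When the letters $k,l,m$ occur together, they denote distinct hubs. The notation is as follows.

$H=\{1,2,3\}$, $N_0$, $N=H\cup N_0$: the hubs, the nonhub nodes and all nodes.

$v_{ij}$: the flow between $i$ and $j$. The total flow at $i$ is $\mu_i$.

$c_{ik}$: the unit access cost from $i\in N_0$ to hub $k$.

$d_{kl}=D_m$: the unit cost between hubs $k$ and $l$, with $d_{kk}=0$.

$a_k=(D_l+D_m-D_k)/2$, so that $D_m=a_k+a_l$.

$\kappa=2a_1a_2a_3/(D_1D_2D_3)$.

As in [17], the triangle inequalities between hubs are strict, so every $a_k$ is positive. We number the hubs so that $a_1\le a_2\le a_3$, and hence $D_1\ge D_2\ge D_3$. Since $D_m\ge2\sqrt{a_ka_l}$, we have $\kappa\le1/4$.

An allocation is a map $f:N\to H$ that fixes each hub. Its cost is
$$\sum_{i\in N_0}\mu_ic_{i f(i)}+\sum_{i<j}v_{ij}d_{f(i)f(j)}.$$
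Let $\Delta$ be the triangle spanned by the unit vectors $e_1,e_2,e_3$, and put $\|x\|=\sum_ka_k|x_k|$. Eliminating the auxiliary variables from the relaxation in [17] gives

$$\text{(LPR)}\quad \text{Minimize }\ \sum_{i\in N_0}\sum_k\mu_ic_{ik}x_{ik}+\sum_{i<j}v_{ij}\|x_i-x_j\|\quad\text{s.t. } x_i\in\Delta\ (i\in N_0),\ \ x_k=e_k\ (k\in H).$$

Its integrality gap is the supremum of the ratio of the optimal allocation cost to the value of (LPR), over all instances with the given inter-hub costs.

Let $\lambda$ be the value of the following program, whose variables are nonincreasing functions $g_1,g_2,g_3:[0,1)\to[0,\infty)$.

$$\text{(P)}\quad\text{Minimize }\ \sum_ka_k\int_0^1g_k(t)\,dt$$
$$\text{s.t.}\quad a_1g_1(t_1)+a_2g_2(t_2)+a_3g_3(t_3)\ge1\quad\text{if }t_1+t_2+t_3<1,\tag{1}$$
$$D_l\,g_k(t_k)+D_k\,g_l(t_l)\ge1\quad\text{if }k\ne l,\ t_k+t_l<1.\tag{2}$$

Truncating $g_k$ at $1/a_k$ preserves feasibility. The minimum is therefore attained, by Helly's selection theorem. After truncation, replacing $g_k(t)$ by $g_k(\lfloor qt\rfloor/q)$ adds at most $3/q$ to the objective. Thus a finite linear program with $3q$ variables gives $\lambda$ to within $3/q$. Proposition 3 will show that $3/4\le\lambda<1$.

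A unique game is a bipartite multigraph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge. A labeling $L$ satisfies the edge $e=(a,b)$ if $L(a)=\pi_e(L(b))$. We use the following statement for hardness only.

**(UG)** For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish games in which a fraction $1-\gamma$ of the edges can be satisfied from games in which at most a fraction $\gamma$ can be satisfied.

This is Khot's conjecture [8]. A proof is given in the preprint [15], and we keep the dependence on it explicit.

**Theorem 1.** *Fix three inter-hub costs satisfying the strict triangle inequalities, and allow arbitrary nonnegative flows and access costs.*

*(i) The integrality gap of (LPR) is exactly $1/\lambda$, and there is a deterministic polynomial time $(1/\lambda)$-approximation algorithm.*

*(ii) Under (UG), approximation within any constant ratio smaller than $1/\lambda$ is NP-hard. The same hardness holds in every fixed $p$-hub network that contains these three hubs.*

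**Proof.** Proposition 1 gives the algorithm and the upper bound on the gap. Proposition 2 gives the lower bound. Proposition A, applied to the graphs of Proposition 2, gives (ii). $\square$

## 3. THE INTEGRALITY GAP OF (LPR)

An *embedded graph* has nonnegative edge weights $w_{ij}$ and a point $x_i\in\Delta$ for each vertex. Its *volume* is $\sum w_{ij}\|x_i-x_j\|$. A labeling $f$ of its vertices by hubs is *admissible* if $x_{if(i)}>0$ for all $i$. Write $\partial(S)$ for the total weight of the edges leaving a vertex set $S$. The cost of $f$ is
$$\sum w_{ij}d_{f(i)f(j)}=\sum_ka_k\,\partial(f^{-1}(k)).\tag{3}$$

### 3.1. ROUNDING A SOLUTION OF (LPR)

We use threshold sets as in [1, 7], together with the standard uncrossing of cuts (see [2]).

**Proposition 1.** *From a feasible solution of (LPR) of value $Z$, an allocation of cost at most $Z/\lambda$ can be found in deterministic polynomial time.*

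**Proof.** We first turn access costs into edges. Start with the embedded graph on $N$ with weights $v_{ij}$. For each $i\in N_0$ and hub $m$, let $k\neq m$ be a hub nearest to $m$. Add a vertex at $x_i+x_{im}(e_k-e_m)$, and join it to $i$ with weight $\mu_ic_{im}/d_{km}$. This edge has volume $\mu_ic_{im}x_{im}$, so the whole graph has volume $Z$.

An admissible labeling never gives the new vertex label $m$. If it gives $i$ label $m$, the new edge therefore costs at least $\mu_ic_{im}$. Hence every admissible labeling restricts to an allocation of no greater cost.

For $0\le t<1$, put $S_k(t)=\{i:x_{ik}>t\}$ and $\gamma_k(t)=\partial(S_k(t))$. Then $Z=\sum_ka_k\int_0^1\gamma_k$. The inequality
$$\partial(S\setminus T)+\partial(T\setminus S)\le\partial(S)+\partial(T)$$
shows that the intersection of two sets can be removed from one of them without increasing its value of $\partial$. So three sets can be shrunk to disjoint sets with the same union, with no value of $\partial$ increasing. We use this in two ways.

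i) If $t_1+t_2+t_3<1$, the sets $S_k(t_k)$ cover all vertices. Making them disjoint gives an admissible labeling of cost at most $\sum_ka_k\gamma_k(t_k)$.

ii) If $t_k+t_l<1$, make $S_k(t_k)$ and $S_l(t_l)$ disjoint, and give label $m$ to all other vertices. These have $x_{im}\ge1-t_k-t_l>0$, so the labeling is admissible. By (3), its cost is at most
$$(a_k+a_m)\gamma_k(t_k)+(a_l+a_m)\gamma_l(t_l)=D_l\gamma_k(t_k)+D_k\gamma_l(t_l).$$

Only thresholds equal to $0$ or to a coordinate of a vertex need be tried, so there are polynomially many candidates. Return the cheapest, of cost $B$. If $B>0$, the functions $g_k(t)=\min_{s\le t}\gamma_k(s)/B$ satisfy (1) by i) and (2) by ii). Hence $\lambda\le Z/B$. $\square$

The proof also allows fixed costs for opening links, which are simply added to $\mu_ic_{im}$.

### 3.2. INSTANCES ATTAINING THE GAP

Divide $\Delta$ into $q^2$ triangular *cells* by the lines $x_k=j/q$, and consider the resulting grid graph. *Side* $m$ is the side $x_m=0$. Admissible labelings of the grid are Sperner labelings, which were used for other labeling gaps in [12]. The next lemma adapts the planar duality argument of [7] to these labelings and to unequal costs.

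**Lemma 1.** *Let the grid have positive weights, and let $\psi_1,\psi_2,\psi_3$ be real functions on the cells. Suppose that an edge shared by cells $F,F'$ has weight at least $\max_m|\psi_m(F)-\psi_m(F')|$, and that an edge of $F$ on side $m$ has weight at least $\psi_m(F)$. Then every admissible labeling costs at least $\min_F\sum_mD_m\psi_m(F)$.*

**Proof.** A *$k$-component* is a connected component of the subgraph induced by label $k$. Among the admissible labelings of minimum cost, choose one with the fewest components and, subject to that, the least sum of labels.

Let $K$ be a $k$-component. Side $k$ is a path disjoint from $K$. If deleting $K$ left a connected piece not containing side $k$, we could give that piece label $k$ and lower the cost. So the complement of $K$ is connected. By planarity, $K$ meets the boundary cycle in a single arc or not at all.

We now show that each label has just one component.

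i) Relabeling a 3-component with 1 or 2 does not raise the cost, since $d_{12}\le d_{13}\le d_{23}$. Both changes must therefore be inadmissible, so the component meets sides 1 and 2. Its arc avoids side 3 and hence contains $e_3$. The 3-component is thus unique.

ii) Relabeling a 2-component with 1 does not raise the cost, so every 2-component meets side 1. The vertices of side 1 outside the 3-component form a path with label 2. The 2-component is thus unique.

iii) The arcs in i) and ii) are adjacent, so the rest of the boundary is one arc with label 1. Any further 1-component is interior. Let $W_2$ and $W_3$ be the weights joining it to labels 2 and 3, and suppose $W_2\ge W_3$; the other case is symmetric. Relabeling it with 2 lowers the number of components. It does not raise the cost, because $d_{23}W_3\le d_{12}W_2+d_{13}W_3$. This is a contradiction.

It follows that exactly one boundary edge has labels $\{k,l\}$, and it lies on side $m$. Moreover, at most one cell has all three labels. Otherwise two such cells, the outer face and the three components would give a $K_{3,3}$ minor in a planar graph.

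Enter the grid through the boundary edge with labels $\{k,l\}$, and keep crossing edges with these labels. A cell has zero or two such edges unless it has all three labels. The walk therefore ends in the unique cell $F$ with all three labels. The edges crossed have total weight at least $\psi_m(F)$, and each costs $D_m$ per unit weight. The three walks cross disjoint sets of edges, which proves the bound. $\square$

Given a feasible solution of (P), we would like to take $\psi_m=(g_k+g_l-g_m)/2$, because then $\sum D_m\psi_m=\sum a_kg_k$. However, this can make boundary weights negative. The following truncation prevents that and preserves (1).

**Lemma 2.** *Let $\gamma_1,\gamma_2,\gamma_3\ge0$ satisfy $\sum a_k\gamma_k\ge1$ and $D_l\gamma_k+D_k\gamma_l\ge1$ for all $k\ne l$. For each $m$, name the other hubs so that $k<l$, and put*
$$y_m=\min\{\gamma_l,1/D_k\},\qquad z_m=\frac{1-D_ky_m}{D_l},\qquad U_m=y_m+z_m,\qquad G_m=\min\{\gamma_m,U_m\}.$$
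*Then $U_m$ is a nonincreasing function of $\gamma_l$ alone, $G_m\le G_k+G_l$ for every $m$, and $\sum_ma_mG_m\ge1$.*

**Proof.** We have $U_m=(1-(D_k-D_l)y_m)/D_l$ with $D_k\ge D_l$. This gives the monotonicity, and also $U_m\ge1/D_k$. By hypothesis, $\gamma_l\ge y_m$ and $\gamma_k\ge z_m$. We examine whether
$$G_l\ge y_m\quad\text{and}\quad G_k\ge z_m.\tag{4}$$

For $m=3$, (4) holds because $U_2\ge1/D_1\ge y_3$ and $U_1\ge1/D_2\ge z_3$.

For $m=2$, it holds because $U_3\ge1/D_1\ge y_2$ and $U_1\ge z_1\ge z_2$.

For $m=1$, the inequalities $D_1-D_3\le D_2$ and $y_2\le\gamma_3$ give $U_2\ge\max\{0,1-D_2\gamma_3\}/D_3=z_1$. So (4) holds unless $G_3=U_3<y_1$.

Whenever (4) holds, $G_k+G_l\ge U_m\ge G_m$. In the exceptional case, $G_2\ge y_3$ gives
$$D_2G_3+D_3G_2\ge1+(D_2+D_3-D_1)y_3\ge1.$$
Hence $D_3(G_2+G_3)\ge1-(D_2-D_3)y_1=D_3U_1$, and again $G_2+G_3\ge G_1$.

The last assertion is immediate if $G_m=\gamma_m$ for all $m$. Otherwise take the largest $m$ with $G_m=U_m$. Then (4) holds for this $m$, and
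$$a_kG_k+a_lG_l+a_mG_m\ge a_kz_m+a_ly_m+a_m(y_m+z_m)=D_lz_m+D_ky_m=1.\qquad\square$$

**Proposition 2.** *For every $\varepsilon>0$ there is an embedded graph with rational data and volume at most $\lambda+\varepsilon$ in which every admissible labeling costs at least 1. Consequently the integrality gap of (LPR) is at least $1/\lambda$.*

**Proof.** Let $g$ be optimal for (P), with $g_k\le1/a_k$. For a cell $F$, let $t_k(F)$ be the minimum of $x_k$ on $F$. These three numbers have sum less than 1, so Lemma 2 applies to $\gamma_k=g_k(t_k(F))$. It gives numbers $G_k(F)$. Put
$$\psi_m(F)=\tfrac12\big(G_k(F)+G_l(F)-G_m(F)\big)\ge0.$$
Then $\sum_mD_m\psi_m(F)=\sum_ka_kG_k(F)\ge1$.

Give the edge between cells $F$ and $F'$ the weight $\frac12\sum_k|G_k(F)-G_k(F')|$. Give an edge of $F$ on side $m$ the weight $\psi_m(F)$. These weights satisfy the inequalities of Lemma 1.

It remains to bound the volume. For a union $A$ of cells, let $P_m(A)$ be its perimeter in the norm $\|\cdot\|$, with the part on side $m$ counted negatively. The function $G_m$ enters the boundary weights with coefficient $1/2$ on sides $k,l$ and $-1/2$ on side $m$. Decomposing each $G_m$ into level sets, we obtain
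$$\text{volume}=\frac12\sum_m\int_0^\infty P_m(\{G_m>\theta\})\,d\theta.\tag{5}$$

Fix $m$, with $k<l$. Let $s(\theta)$ be the fraction of indices $j\in\{0,\dots,q-1\}$ with $g_m(j/q)>\theta$. By Lemma 2, $U_m$ is a nondecreasing function of $t_l(F)$. The set $\{G_m>\theta\}$ is therefore empty or has the form
$$\{x\in\Delta:\ x_m\le s(\theta),\ x_l\ge r\}$$
for some $r$. This is a trapezoid or triangle based on side $m$, of height $h\le s(\theta)$ in the coordinate $x_m$. Its legs have lengths $D_kh$ and $D_lh$, and its top is shorter than its base by $D_mh$. So
$$P_m(\{G_m>\theta\})=(D_k+D_l-D_m)h\le2a_ms(\theta).$$
By (5), the volume is at most
$$\sum_m\frac{a_m}{q}\sum_{j=0}^{q-1}g_m(j/q)\le\lambda+\frac3q.$$

Take $q$ large, and raise all weights slightly to positive rationals. Lemma 1 then gives the first assertion.

For the second, regard the grid vertices as nonhub nodes with flows $w_{ij}$. Put $c_{ik}=0$ if $x_{ik}>0$, and $c_{ik}=1/\mu_i$ otherwise. Every allocation costs at least 1, while (LPR) has value at most $\lambda+\varepsilon$. $\square$

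## 4. EXPLICIT RATIOS

### 4.1. EVALUATION OF THE THRESHOLD

We first compare $1/\lambda$ with the ratio $1/(1-\kappa)$ of [6, 10].

**Proposition 3.** *We have $1-\kappa\le\lambda\le1-a_1/(2D_2)$. The first inequality is strict unless $D_1=D_2=D_3$, in which case $\lambda=3/4$.*

**Proof.** Take $g_k(t)=(1-t)/\min\{D_l,D_m\}$. For $x\in\Delta$ we have $g_k(x_k)\ge x_l/D_l+x_m/D_m$. Choosing $x\ge(t_1,t_2,t_3)$ gives (1). Choosing $x_k\ge t_k$, $x_l\ge t_l$ and $x_m=0$ gives (2). The objective value is $1-a_1/(2D_2)$.

For the lower bound, let $g$ be optimal and write $\Pi=D_1D_2D_3$. Monotone functions are continuous almost everywhere, so (2) gives
$$D_lg_k(t)+D_kg_l(1-t)\ge1\quad\text{for almost all }t.\tag{6}$$
Integrate, multiply by $a_ka_lD_m/\Pi$, and sum over the three pairs. The left side becomes $\lambda$. The right side becomes $1-\kappa$, since $\Pi=\sum_ma_ka_lD_m+2a_1a_2a_3$.

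Suppose that $\lambda=1-\kappa$, and write $g_k=D_k(a_k+\varphi_k)/\Pi$. Then (6) is tight almost everywhere, which says that $\varphi_k(t)=-\varphi_l(1-t)$ for all $k\ne l$. The three functions $\varphi_k$ thus agree almost everywhere, with a common limit $M$ at $0$ and $-M$ at $1$. Since $g_1\ge0$, we have $M\le a_1$. Applying (1) at $(t,t,1-3t)$ and letting $t\downarrow0$ gives $2a_1a_2M\ge2a_1a_2a_3$. Hence $a_3\le M\le a_1$, and the costs are equal. $\square$

The next family runs from equidistant hubs to collinear hubs. It consists of the truncated linear metrics on three labels.

**Proposition 4.** *If $d_{12}=d_{13}=1$ and $d_{23}=z$ with $1\le z<2$, then*
$$\lambda=1-\frac{2-z}{2(1+\tau)},\qquad\text{where }\tau=\sqrt{\frac{2-z}{3z-2}}.$$

**Proof.** Proposition 3 covers $z=1$, so let $0<\tau<1$. Put
$$a=a_1=1-\frac z2=\frac{2\tau^2}{1+3\tau^2},\qquad b=\frac{1-\tau}2,\qquad\delta=\frac{\tau(1-\tau)}{1+\tau},\qquad L=1-b-\delta.$$
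Substitution gives $\delta<b$, $\delta<L$, and
$$\frac{\delta^2}{2L}=a(b-\delta),\qquad\delta+aL=\frac{\tau}{1+\tau}.\tag{7}$$
The claimed value is $1-a+a\tau/(1+\tau)$.

By symmetry and averaging, we may assume $g_2=g_3$. With $h=a_1g_1$ and $g=a_2g_2$, program (P) minimizes $\int h+2\int g$ subject to
$$h(s)+g(u)+g(v)\ge1,\qquad g(u)+g(v)\ge1-a,\qquad h(s)\ge a(1-2g(u)).\tag{8}$$
Each constraint is imposed when its arguments have sum less than 1.

For the upper bound, take
$$g(t)=\frac{1-a}2+\frac a\tau\Big(\frac12-t\Big),\qquad h(s)=\frac a\tau\max\{0,\ \tau-s,\ a(1+\tau-2s)\}.$$
These functions satisfy (8), and $g\ge0$ because $2\tau\le1+\tau^2$. The two sloping pieces of $h$ cross at $\delta$, so
$$\int_0^1 h=\frac a\tau\Big(\frac{a(1+\tau)^2}4+\frac{(1-2a)\delta^2}2\Big)=\frac{a\tau}{1+\tau}.$$
Since $2\int g=1-a$, the objective has the claimed value.

For the lower bound, take any feasible $g,h$ and put
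$$E(t)=g(t)+g(1-t)-(1-a),\qquad O(t)=g(t)-g(1-t).$$
As in (6), the constraints extend to continuity points whose sum is exactly 1. Thus $E\ge0$ almost everywhere, and the objective is $1-a+\int h+\int E$.

The third constraint gives $h(s)\ge a(a-E(s)+O(s))$ almost everywhere. Since $O$ is odd about $1/2$,
$$\int_\delta^{1-b}h\ \ge\ a^2L-a\int_\delta^{1-b}E+a\int_\delta^bO.\tag{9}$$
The first constraint, with $v=1-u-s$, gives
$$h(s)\ge a-\tfrac12\big(E(u)+E(u+s)+O(u)-O(u+s)\big).\tag{10}$$
We integrate (10) against a measure on intervals $[u,u+s]$, chosen to cancel the last term of (9).

For $0\le s\le\delta$, let
$$Q(s)=\frac12\Big(1-\frac{(L-\delta)^2}{(L-s)^2}\Big).$$
This function decreases to $Q(\delta)=0$. For $0<s<\delta$, give the intervals $[u,u+s]$ with $0<u<L-s$ the density $-Q'(s)\,du\,ds$. Give each of $[0,s]$ and $[L-s,L]$ the density $Q(s)\,ds$.

The lengths then have density $-(L-s)Q'(s)+2Q(s)=1$ on $(0,\delta)$. The left endpoints have density $Q(0)$ on $(0,L)$, together with an atom of mass $\int_0^\delta Q=\delta^2/(2L)$ at $0$. The right endpoints have the same density, and the same atom at $L$.

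Now translate by a uniformly random amount in $(\delta,b)$. By (7), the left and right endpoints acquire the densities
$$\beta+a\mathbf 1_{(\delta,b)}\qquad\text{and}\qquad\beta+a\mathbf 1_{(1-b,1-\delta)},$$
for a common function $\beta$ with $0\le\beta\le Q(0)\le1/2$. As lengths and endpoints all have densities, (10) holds almost everywhere for this measure. Integrating it and using the symmetries of $E$ and $O$, we get
$$\int_0^\delta h\ \ge\ a\delta-\int_0^1\beta E-a\int_{1-b}^{1-\delta}E-a\int_\delta^bO.$$
Add (9) and use $\beta+a\le1$. This gives $\int h+\int E\ge a(\delta+aL)=a\tau/(1+\tau)$. $\square$

Scaling the inter-hub costs does not change $\lambda$. For costs $7,7,10$ we have $\tau=1/2$, and the threshold is $21/17$.

### 4.2. ACCESS COSTS SATISFYING A TRIANGLE INEQUALITY

Suppose that, for some $0<\alpha\le1$,
$$d_{kl}\le\alpha(c_{ik}+c_{il})\quad\text{for all }i\in N_0,\ k\ne l.\tag{11}$$
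This holds when costs are distances and inter-hub links are discounted by the factor $\alpha$. The ratio $5/4$ in [6] assumes (11) with $\alpha=1$. We use the dependent rounding of [6] with different probabilities, and charge its loss to access costs and inter-hub costs together.

**Theorem 2.** *For fixed inter-hub costs as in Theorem 1, the integrality gap of (LPR) over instances satisfying (11) is exactly $1+\sigma$, where*
$$\sigma=\frac{\alpha\kappa}{(1+\alpha)(1-\kappa)+3\kappa}\le\frac{\alpha}{6+3\alpha}\le\frac19.$$
*A deterministic polynomial time algorithm attains the ratio $1+\sigma$ on these instances.*

**Proof.** The bounds on $\sigma$ follow from $\kappa\le1/4$. Put $K_m=D_m+(D_k+D_l)/\alpha$. Since $\sum_mD_m/(2a_m)=(1-\kappa)/\kappa$, we have $\sum_mK_m/(2a_m)=1/\sigma$.

Choose a middle hub $m$ with probability $\sigma K_m/(2a_m)$, and let $k<l$ be the others. For each node $i$, divide $[0,1)$ into consecutive half-open intervals of lengths $x_{ik},x_{im},x_{il}$. Allocate all nodes according to one uniformly random point. The expected unit access cost of $i$ is $A_i=\sum_kc_{ik}x_{ik}$, where $A_i=0$ for a hub.

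Consider nodes $i,j$ at points $x,y$. Let $I,J$ be their middle intervals when the middle hub is $m$, and put $\eta_m=\min\{|I\setminus J|,|J\setminus I|\}$. By (3), their expected unit inter-hub cost for this choice is $\|x-y\|+2a_m\eta_m$. The overall expected excess is thus $\sigma\sum_mK_m\eta_m$. It suffices to prove
$$\sum_mK_m\eta_m\le A_i+A_j+\|x-y\|.\tag{12}$$

The ordering of the hubs plays no role here. After renaming them and possibly exchanging $i$ and $j$, we have $x-y=(s+t,-s,-t)$ with $s,t\ge0$. For middle hub 1 the intervals are nested, so $\eta_1=0$. Bounding $|I\setminus J|$ in the other two cases gives $\eta_2\le\min\{x_2,t\}$ and $\eta_3\le\min\{x_3,s\}$. Hence, coordinatewise,
$$x\ge\eta_2(e_1+e_2)+\eta_3(e_1+e_3),\qquad y\ge(\eta_2+\eta_3)(e_2+e_3).$$
If either node is a hub, this forces $\eta_2=\eta_3=0$. Otherwise (11) gives
$$\alpha A_i\ge\eta_2D_3+\eta_3D_2,\qquad\alpha A_j\ge(\eta_2+\eta_3)D_1.$$
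Also $\|x-y\|=sD_3+tD_2\ge\eta_3D_3+\eta_2D_2$. These inequalities give (12). The rounding has only $O(|N|)$ outcomes, so we can return the cheapest.

For the lower bound, take three nonhub nodes $n_1,n_2,n_3$, with flow $1/a_m$ between $n_k$ and $n_l$ and no other flow. Make hub $m$ prohibitively expensive for $n_m$, and let the other two access costs of $n_m$ have sum $D_m/\alpha$. Placing $n_m$ at $(e_k+e_l)/2$ gives a solution of (LPR) of value $\sum_mK_m/(2a_m)=1/\sigma$.

Encode the two choices of each node by a sign. The cost is a quadratic polynomial in three signs. Choose the difference between the two access costs of each node so that the linear terms vanish. Switching $n_m$ changes the inter-hub cost by at most $\mu_{n_m}D_m$. The required difference is therefore at most $D_m\le D_m/\alpha$ in absolute value, and both access costs are nonnegative.

Every allocation now costs the same as its opposite, so we may average the two. The average access cost equals the fractional one. The pair $n_k,n_l$ has average unit inter-hub cost $D_m/2+a_m$ if exactly one of them uses hub $m$, and $D_m/2$ otherwise. Each hub receives at most two of the three nodes, so some hub receives exactly one. The cost is therefore at least $1/\sigma+1$. $\square$

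## 5. CONCLUDING REMARKS

For each nondegenerate three-hub network with unrestricted access costs, we have determined the integrality gap of the relaxation of Sohn and Park and given a deterministic algorithm that attains it. Under (UG), this turns their NP-hardness theorem into an exact approximation threshold for three hubs. For more hubs, it gives a lower bound from each nondegenerate triple.

Program (P) determines the threshold to any accuracy, but we have a closed form only for the family in Proposition 4. The hardness reduction does not preserve (11), so it remains open whether a stronger relaxation can beat $10/9$ on those instances. An extension to four hubs would need a replacement for the planar argument in Lemma 1.

## APPENDIX

The reduction below is that of Manokaran et al. [11], specialized to our instances. We include it to show that it keeps the inter-hub costs fixed.

Let $\Omega$ be a finite probability space and let $0<\eta<1$. Draw $y\in\Omega^R$, and obtain $y'$ by resampling each coordinate independently with probability $\eta$. We use the Majority Is Stablest theorem [13, Theorem 4.4]: there are $K$ and $\tau>0$, independent of $R$, such that every $F:\Omega^R\to[0,1]$ whose influences of degree at most $K$ are all at most $\tau$ satisfies
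$$\mathbb E[F(y)F(y')]\le\Pr[X\le t,\ Y\le t]+\eta.$$
Here $X,Y$ are standard normal with correlation $1-\eta$, and $\Pr[X\le t]=\mathbb EF$. Consequently, for an absolute constant $C>0$,
$$\mathbb EF-\mathbb E[F(y)F(y')]\ge C\sqrt\eta\,\min\{\mathbb EF,1-\mathbb EF\}-\eta.\tag{A-1}$$

To see this, assume $t\le0$ by symmetry. Write $Y=(1-\eta)X+sX'$, with $X'$ an independent standard normal and $\sqrt\eta\le s\le1$. The event $X\le t<Y$ contains the event $\{t-s<X\le t,\ X'>1\}$. By log-concavity, $\Pr[X>t-s\mid X\le t]\ge\Pr[|X|<s]$, and (A-1) follows.

**Proposition A.** *Assume (UG). Suppose that an embedded graph with rational data has volume $Z$, and that all its admissible labelings cost at least 1. Then, for every $\varepsilon>0$, it is NP-hard to distinguish allocation instances of optimum at most $Z+\varepsilon$ from those of optimum at least $1-\varepsilon$, provided $Z+\varepsilon<1-\varepsilon$. This holds in every fixed hub network containing the three given hubs.*

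**Proof.** Let the graph have $n$ vertices and total weight $W$. Let $\Omega_i$ be the support of $x_i$, with distribution $x_i$. Choose a small $\eta$ with $\eta^{1/4}$ rational. We define two kinds of test, each producing a pair $(i,y),(j,y')$.

i) The test for an edge $ij$ has weight $w_{ij}$. It draws the $R$ pairs $(y_r,y'_r)$ independently from a rational coupling of $x_i$ and $x_j$ that puts mass $\min\{x_{ik},x_{jk}\}$ on each $(k,k)$. The expected inter-hub cost of such a pair is $\|x_i-x_j\|$.

ii) The test for a vertex $i$ has weight $\eta^{-3/4}$. It takes $j=i$ and draws $y,y'\in\Omega_i^R$ as in (A-1).

Given a unique game, create a nonhub node $(b,i,y)$ for every right vertex $b$, graph vertex $i$ and $y\in\Omega_i^R$. Choose a left vertex $a$ with probability proportional to its degree, and then two independent uniform edges $e=(a,b)$ and $e'=(a,b')$ at $a$. Each outcome of each test contributes its weight times its probability to the flow between
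$$(b,i,y\circ\pi_e)\quad\text{and}\quad(b',j,y'\circ\pi_{e'}).$$
Loops and nodes without flow are ignored. The access cost of $(b,i,y)$ is zero for hubs in $\Omega_i$, and is the reciprocal of its total flow for every other hub. The construction has polynomial size.

Suppose that $L$ satisfies a fraction $1-\gamma$ of the game. Allocate $(b,i,y)$ to the hub $y_{L(b)}$. When $e$ and $e'$ are both satisfied, the two nodes receive $y_{L(a)}$ and $y'_{L(a)}$. The cost is thus at most
$$Z+nD_1\eta^{1/4}+2\gamma D_1(W+n\eta^{-3/4}).\tag{A-2}$$

Now suppose that at most a fraction $\gamma$ can be satisfied, and let $f$ be an allocation. We may assume that $f(b,i,y)\in\Omega_i$ throughout, since a violation at a node with flow already costs 1. Put
$$F_{aik}(y)=\Pr_{e=(a,b)}[f(b,i,y\circ\pi_e)=k].$$
Take $K,\tau$ valid for all the spaces $\Omega_i$. Influences below are of degree at most $K$. Call $a$ *bad* if some $F_{aik}$ has a coordinate $r$ of influence greater than $\tau$, and label $a$ with $r$.

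Influences are convex. So, for at least a fraction $\tau/2$ of the edges $e=(a,b)$ at a bad vertex, the indicator of $f(b,i,\cdot)=k$ has influence at least $\tau/2$ at $\pi_e^{-1}(r)$. The influences of an indicator sum to at most $K$. Each $b$ therefore has at most $6nK/\tau$ such coordinates over all $i,k$. Labeling $b$ with a random one shows that
$$\Pr[a\text{ is bad}]\le12nK\gamma/\tau^2.\tag{A-3}$$

Condition on a vertex $a$ that is not bad. Let $k(i)$ maximize $\mathbb EF_{aik}$, and put $\xi_i=1-\mathbb EF_{aik(i)}$. The labeling $i\mapsto k(i)$ is admissible, so the edge tests cost at least $1-D_1W\sum_i\xi_i$. Summing (A-1) over $k$ shows that the test for $i$ produces different hubs with probability at least $C\sqrt\eta\,\xi_i-3\eta$. The conditional cost is therefore at least
$$1+\big(CD_3\eta^{-1/4}-D_1W\big)\sum_i\xi_i-3nD_3\eta^{1/4}.$$

Choose $\eta$ so small that this is at least $1-\varepsilon/2$ and that $nD_1\eta^{1/4}\le\varepsilon/2$. Then choose $\gamma$ so that (A-2) is at most $Z+\varepsilon$ and (A-3) is at most $\varepsilon/2$. The optimum is at most $Z+\varepsilon$ in the first case and at least $1-\varepsilon$ in the second. $\square$
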